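# On Convex Calibrated Surrogates and Property Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agarwal and Agarwal (2015) showed that a calibrated property yields a calibrated surrogate when it has a strictly proper scoring rule. Their surrogate is the rule itself, so it is convex only if the rule is. We remove the need for a scoring rule and obtain convexity as a conclusion. Suppose a $d$-dimensional property is calibrated for a loss with $k$ predictions and has a continuous identification function of constant rank. We show that the loss then has a smooth, strongly convex calibrated surrogate in $O(d^7\log^5k)$ dimensions, whatever the number of labels. The same bound holds under low-noise conditions, without the rank assumption. We also show that over restricted sets of distributions, $\Omega(d\log k/\log d)$ dimensions can be necessary for every $d\ge2$. For a class of monotone problems containing these examples, we give an $O(d^2\log k)$ upper bound, which is tight for fixed $d$.

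**Keywords:** Convex calibrated surrogates, calibrated properties, identification functions, property elicitation, low-noise conditions.

## 1. Introduction

Learning under a discrete loss is usually carried out by minimizing a convex surrogate, whose dimension is the number of real-valued functions to be learned. Agarwal and Agarwal (2015, Theorem 3) split the design of calibrated surrogates into two tasks. The first is to find a *calibrated property*, a statistic of the label distribution that determines an optimal prediction. The second is to find a strictly proper scoring rule for that property, preferably a convex one. Later work has simplified the calibration condition for polyhedral rules (Finocchiaro et al., 2024) and for differentiable convex rules (Khurana et al., 2025). These conditions still start from a given rule.

In this paper we ask whether the second task can be omitted. Many properties are specified by estimating equations, or *identification functions*. For $d=1$, under regularity conditions, such a property is elicitable (Steinwart et al., 2014), and the rule can be made convex (Finocchiaro and Frongillo, 2018). This fails for $d\ge2$. Two equations identify the mean and the $j$-th central moment, yet every identifiable and elicitable property that determines this moment needs $j$ coordinates (Jia, 2026). For a loss whose calibrated property is only identifiable, the best general bound we know is the affine dimension of the loss matrix (Ramaswamy et al., 2013), which can be linear in the numbers of labels and predictions.

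We show that a polylogarithmic number of dimensions suffices when $d$ is fixed (Theorem 4). Our surrogate does not recover the given property. It uses the identification function to rule out predictions, and then compares the remaining ones exactly. We also show that some growth with $k$ is unavoidable (Theorem 12), and we find its exact order for a class of monotone problems (Theorem 11).

The upper bounds concern dimension only: we do not bound the cost of constructing the surrogates or their condition numbers. The lower bound uses a restricted set of distributions, and we do not know whether growth with $k$ is needed over the full simplex.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\Delta_n$ for the probability simplex in $\mathbb R^n$. Standard basis vectors are $e_i$, the Euclidean norm is $\|\cdot\|$, and $\operatorname{row}(B)$ is the row space of $B$. For $w\in\Delta_k$ and $G\subseteq[k]$, we put $w(G)=\sum_{t\in G}w_t$. Smooth means $C^\infty$. Constants in dimension bounds are absolute.

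## 2. Preliminaries and Background

Section 2.1 recalls the theorem that we extend. Section 2.2 introduces the condition that will replace elicitability.

### 2.1. Calibrated Surrogates and Calibrated Properties

Fix a loss $\ell:[n]\times[k]\to\mathbb R_+$ with $k\ge2$, and let $\ell_t=(\ell(y,t))_{y\in[n]}$. Define
$$\operatorname{Opt}(p)=\operatorname*{argmin}_{t\in[k]}\ell_t^\top p,\qquad \mathcal Q_t=\{p\in\Delta_n:t\in\operatorname{Opt}(p)\}.$$
For a surrogate $\psi:[n]\times\mathbb R^D\to\mathbb R_+$, write $\psi_p(x)=\sum_yp_y\psi(y,x)$. Convexity and smoothness always refer to the second argument. Given $\operatorname{pred}:\mathbb R^D\to[k]$, the pair $(\psi,\operatorname{pred})$ is *$\ell$-calibrated over* $\mathcal P\subseteq\Delta_n$ if
$$\inf_{x:\operatorname{pred}(x)\notin\operatorname{Opt}(p)}\psi_p(x)>\inf_x\psi_p(x)\qquad\forall p\in\mathcal P.$$

A *property* is a map $\Gamma$ from distributions to vectors. The pair $(\Gamma,\operatorname{pred})$ is *$\ell$-calibrated over* $\mathcal P$ if, for each $p\in\mathcal P$, we have $\operatorname{pred}(u)\in\operatorname{Opt}(p)$ for all $u$ near $\Gamma(p)$. Since $k$ is finite, this is equivalent to the original definition by sequences. A rule $\psi$ is *strictly proper* for $\Gamma$ if $\Gamma(p)$ is always the unique minimizer of $\psi_p$.

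We state the earlier theorem in its convex form, as in Nueve et al. (2024).

**Theorem 1 (Agarwal and Agarwal (2015))** *If $(\Gamma,\operatorname{pred})$ is $\ell$-calibrated over $\mathcal P$ and $\psi$ is a convex strictly proper rule for $\Gamma$, then $(\psi,\operatorname{pred})$ is $\ell$-calibrated over $\mathcal P$.*

### 2.2. Identification Functions

The following is the standard notion of identification (Steinwart et al., 2014; Frongillo and Kash, 2021), with continuity added.

**Definition 2 (Continuously identifiable property)** *A continuous property $\Gamma:\Delta_n\to\mathbb R^d$ is* continuously identifiable *if there is a continuous map $V:\Gamma(\Delta_n)\to\mathbb R^{d\times n}$ such that*
$$V(u)p=0\iff\Gamma(p)=u\qquad\forall u\in\Gamma(\Delta_n),\ p\in\Delta_n.$$
*We say $V$ has* constant rank *if $\operatorname{rank}V(u)$ does not depend on $u$. We say $V$ is* strictly monotone *if it is defined and continuous on all of $\mathbb R^d$, and $\langle V(u)p-V(u')p,u-u'\rangle>0$ for all $u\ne u'$ and $p\in\Delta_n$.*

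**Example 1 (Nonconvex scoring rules)** Let a continuous $\Gamma$ have a continuously differentiable strictly proper rule $\psi$, possibly nonconvex. If $\Gamma(p)$ is always the only stationary point of $\psi_p$, then the matrix with columns $\nabla\psi(y,u)$ identifies $\Gamma$.

**Example 2 (A property with no scoring rule)** Let $n>j\ge3$. The mean and the $j$-th central moment are identified by the columns $(y-u_1,\,(y-u_1)^j-u_2)^\top$, which have constant rank two. By the result of Jia (2026) quoted above, this pair has no strictly proper rule.

Besides the theorems of Helly, Carathéodory, Kakutani and Sard, we use three classical facts.

- *Kirszbraun's theorem.* A 1-Lipschitz map from a subset of one Euclidean space to another extends to a 1-Lipschitz map on the whole space.
- *The Johnson–Lindenstrauss lemma.* Every finite Euclidean set $\mathcal N$ has a map $\phi$ into $\mathbb R^M$, with $M=O(\log(2|\mathcal N|))$, such that $\frac12\|a-b\|\le\|\phi(a)-\phi(b)\|\le\|a-b\|$ on $\mathcal N$.
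- *The centerpoint theorem.* Every probability measure on $\mathbb R^d$ has a point such that each closed halfspace containing it has mass at least $1/(d+1)$.

## 3. Calibrated Properties without Scoring Rules

We treat the full simplex and the following restricted sets of distributions.

**Definition 3 (Separated set)** *A set $\mathcal P$ is* separated by $\Gamma$ *if $\mathcal P=\mathcal P_1\cup\dots\cup\mathcal P_k$, where each $\mathcal P_t\subseteq\mathcal Q_t$ is compact and convex (possibly empty), and the images $\Gamma(\mathcal P_t)$ are pairwise disjoint.*

**Example 3 (Low-noise conditions)** For $\gamma>0$, let $\mathcal P_t$ consist of the $p$ with $\ell_t^\top p+\gamma\le\ell_s^\top p$ for all $s\ne t$. Any property calibrated over the union of these sets separates it, because $\operatorname{pred}$ must equal $t$ on $\Gamma(\mathcal P_t)$.

**Theorem 4 (Convex calibrated surrogates via identifiable calibrated properties)** *Let $\Gamma:\Delta_n\to\mathbb R^d$ be continuously identifiable through $V$, and let $(\Gamma,\operatorname{pred})$ be $\ell$-calibrated over a nonempty set $\mathcal P$. Suppose that either*

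*(a) $\mathcal P=\Delta_n$ and $V$ has constant rank, or*

*(b) $\mathcal P$ is separated by $\Gamma$.*

*Then there are a smooth, strongly convex $\psi:[n]\times\mathbb R^D\to\mathbb R_+$ and a map $\operatorname{pred}':\mathbb R^D\to[k]$, with*
$$D=O(d^7\log^5k),$$
*such that $(\psi,\operatorname{pred}')$ is $\ell$-calibrated over $\mathcal P$. Moreover, $\psi$ is strictly proper for a property that is $\ell$-calibrated over $\mathcal P$.*

The bound does not depend on $n$, on the modulus of continuity of $V$, or on the margin $\gamma$ in Example 3. Applied to Example 1, the theorem replaces a nonconvex rule by a convex one. Applied to Example 2, it needs no rule to start from.

Conditions (a) and (b) enter only through the following lemma (see Appendix A for a proof).

**Lemma 5 (A level set meets few independent predictions)** *Under the hypotheses of Theorem 4, there are compact convex sets $\mathcal P_t\subseteq\mathcal Q_t$ with union $\mathcal P$ such that*
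$$\dim\operatorname{span}\{\ell_t:u\in\Gamma(\mathcal P_t)\}\le d+1\qquad\forall u\in\Gamma(\Delta_n).$$

## 4. Convex Calibrated Surrogates via Sieves

Throughout this section, $\mathcal P=\bigcup_t\mathcal P_t$ is nonempty and each $\mathcal P_t\subseteq\mathcal Q_t$ is compact and convex. Our surrogate keeps weights on the predictions and takes linear measurements of $p$ that depend on these weights. Section 4.1 turns such a procedure into one convex loss. Section 4.2 constructs the measurements and proves Theorem 4. Section 4.3 gives a better bound in a monotone setting.

### 4.1. From Sieves to Convex Scoring Rules

For a matrix $B$ with $n$ columns and a vector $g$, say that $(B,g)$ *settles* $t$ if
$$g\notin B\mathcal P_t\qquad\text{or}\qquad\ell_t\in\operatorname{row}(B).$$
Thus the observation $Bp=g$ either excludes $p\in\mathcal P_t$ or determines the expected loss of $t$. If a block of rows of $(B,g)$ settles $t$, then so does $(B,g)$.

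**Definition 6 (Sieve)** *Let $A:\mathbb R^k\to\mathbb R^{m\times n}$ be smooth. Let $\Omega_t$ be the interior, relative to $\Delta_k\times\mathbb R^m$, of the set of $(w,g)$ for which $(A(w),g)$ settles $t$. We call $A$ a* sieve with $m$ rows and rate $\eta>0$ *if*
$$w(\{t:(w,g)\in\Omega_t\})\ge\eta\qquad\forall(w,g)\in\Delta_k\times\mathbb R^m.$$

**Theorem 7 (Sieves yield convex calibrated surrogates)** *If there is a sieve with $m$ rows and rate $\eta$, then the conclusions of Theorem 4 hold with $D=2m(\lfloor4\eta^{-1}\ln k\rfloor+1)$.*

The proof is in Appendix B. The reweighting is in the spirit of Clarkson (1995). Successive measurements are a form of conditional elicitation (Emmer et al., 2015), and the use of curvature in one stage to make the next jointly convex appears in Frongillo and Kash (2021).

### 4.2. Sieves from Identification Functions

Assume the hypotheses of Theorem 4, and take the sets $\mathcal P_t$ from Lemma 5. A *test* is a matrix $B\in\mathbb R^{(d+1)\times n}$ together with a family $\mathcal G$ of at most $(k+1)^d$ subsets of $[k]$, such that for every $g$, the pair $(B,g)$ settles all members of some $G\in\mathcal G$. The *score* of the test at $w\in\Delta_k$ is $\min_{G\in\mathcal G}w(G)$. Put
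$$\beta=\frac1{d+2},\qquad\alpha=\frac\beta4.$$

**Lemma 8 (Good tests exist)** *For every $w\in\Delta_k$, some test has score at least $\beta$.*

**Proof** For $q\in\Delta_n$, let $W(q)=V(\Gamma(q))$ and
$$K(q)=\{g\in\mathbb R^d:w(\{t:g\in W(q)\mathcal P_t\})\ge1-\beta\}.$$

Suppose first that $K(q)=\emptyset$ for some $q$. Let $C_t=W(q)\mathcal P_t$ and $G(g)=\{t:g\notin C_t\}$, so that $w(G(g))>\beta$ for every $g$. Let $g^*$ be the point of least norm in the intersection of all $C_t$ containing $g$, where an intersection of no sets is $\mathbb R^d$. Then $G(g^*)\subseteq G(g)$.

If $g^*\ne0$, apply Helly's theorem to these sets and the open ball of radius $\|g^*\|$ about $0$. It shows that $g^*$ is the point of least norm in an intersection of at most $d$ of the sets. So $g^*$ takes at most $\sum_{i\le d}\binom ki\le(k+1)^d$ values. The sets $G(g^*)$, together with $W(q)$ padded by a zero row, form the required test.

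Now suppose that every $K(q)$ is nonempty. Since the $\mathcal P_t$ are compact and $W$ is continuous, $K$ has compact graph. By Carathéodory's theorem, so does $\operatorname{conv}K$. Also $K(q)\subseteq W(q)\Delta_n$. Hence the correspondence
$$q\mapsto\{p\in\Delta_n:W(q)p\in\operatorname{conv}K(q)\}$$
has nonempty convex values and closed graph. Kakutani's theorem gives a fixed point $q$.

As $W(q)q=0$, the origin is a convex combination of points $g_0,\dots,g_d\in K(q)$. Let $G$ be the set of $t$ for which $W(q)\mathcal P_t$ contains all these points. Then $w(G)\ge1-(d+1)\beta=\beta$. For $t\in G$, convexity gives $0\in W(q)\mathcal P_t$, that is, $\Gamma(q)\in\Gamma(\mathcal P_t)$. By Lemma 5, some matrix with $d+1$ rows has all $\ell_t$, $t\in G$, in its row space. This matrix and the family $\{G\}$ form the required test. ■

Next we reduce the number of tests, using the relative entropy argument for multiplicative weights, as in Hardt and Rothblum (2010).

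**Lemma 9 (Few tests suffice)** *There is a finite collection of tests such that at every $w\in\Delta_k$, one of them has score at least $\alpha$. The union $\mathcal G^*$ of their families and $\{\emptyset\}$ satisfies $\ln|\mathcal G^*|=O(d^2\log^2k)$.*

**Proof** Build a tree of depth $J=\lceil4\beta^{-1}\ln k\rceil$ whose nodes are distributions on $[k]$, starting from the uniform distribution. At each internal node $\mu$, choose a test with score at least $\beta$ at $\mu$. For each set $G$ of that test, create the child
$$\mu'_t=\frac{\mu_t\,2^{-\mathbf 1(t\in G)}}{1-\mu(G)/2}.$$
The tests in this tree satisfy $|\mathcal G^*|\le(k+1)^{d(J+1)}$.

Suppose they all have score below $\alpha$ at $w$. Descend from the root, always choosing a set $G$ with $w(G)<\alpha$. At each step,
$$\mathrm{KL}(w\|\mu')-\mathrm{KL}(w\|\mu)=w(G)\ln2+\ln(1-\mu(G)/2)<-\beta/4.$$
The relative entropy starts at no more than $\ln k$, so it is negative after $J$ steps. This is impossible. ■

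The good test may change discontinuously with $w$. We therefore run several tests side by side, arranging that one of them is always both good and locally constant. The proof combines regularized maximum entropy (Dudík et al., 2007), Maurey's sampling argument (Pisier, 1981), the encoding of a net used by Cohen et al. (2022), and the shifted grids of dimension theory.

**Lemma 10 (Smooth selection of tests)** *There is a sieve with $O(d^6\log^4k)$ rows and rate $\alpha/8$.*

**Proof** *Step 1: Replace $w$ by a distribution of exponential form.* Let $\Theta=8\alpha^{-1}\ln k$, and let $\mu(w)$ minimize
$$\sum_t\mu_t\ln\mu_t+\Theta\max_{G\in\mathcal G^*}\bigl(\mu(G)-w(G)\bigr)$$
over $\mu\in\Delta_k$. The objective is jointly continuous and strictly convex in $\mu$, so $\mu(w)$ is continuous. The objective is nonpositive at $\mu=w$, and its first term is at least $-\ln k$. Therefore
$$\mu(w)(G)\le w(G)+\alpha/8\qquad\forall G\in\mathcal G^*.\tag{1}$$
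The minimizer has full support, since $s\ln s$ has slope $-\infty$ at $0$. The optimality conditions then give $\mu(w)_t\propto e^{-\Theta f_t}$ for some $f\in\operatorname{conv}\{\mathbf 1_G:G\in\mathcal G^*\}$.

*Step 2: Find a small net.* Write $\mu=\mu(w)$. Let $\hat f$ be the average of $N$ independent random vectors $\mathbf 1_G$, $G\in\mathcal G^*$, each with mean $f$. Put $\hat\mu_t\propto e^{-\Theta\hat f_t}$ and $X_t=\Theta(f_t-\hat f_t)$. With square roots taken coordinatewise,
$$\begin{aligned}\|\sqrt\mu-\sqrt{\hat\mu}\|^2&\le-2\ln\langle\sqrt\mu,\sqrt{\hat\mu}\rangle\\&=\ln\sum_t\mu_te^{X_t}-2\ln\sum_t\mu_te^{X_t/2}\\&\le\ln\sum_t\mu_te^{X_t}-\sum_t\mu_tX_t.\end{aligned}$$
We have $\mathbf EX_t=0$, and Hoeffding's lemma gives $\mathbf Ee^{X_t}\le e^{\Theta^2/(8N)}$. By Jensen's inequality, the last line has expectation at most $\Theta^2/(8N)$.

Set $\rho=\sqrt\alpha/16$ and $N=\lceil\Theta^2/(8\rho^2)\rceil=O(d^3\log^2k)$. Every $\sqrt{\mu(w)}$ then lies within distance $\rho$ of the set $\mathcal N$ of possible vectors $\sqrt{\hat\mu}$, and
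$$\ln|\mathcal N|\le N\ln|\mathcal G^*|=O(d^5\log^4k).$$

*Step 3: Encode the net.* Apply the Johnson–Lindenstrauss lemma to $\mathcal N$, and extend the resulting map $\phi$ by Kirszbraun's theorem. This gives a continuous map $\Phi(w)=\phi(\sqrt{\mu(w)})\in\mathbb R^M$ with $M=O(d^5\log^4k)$.

Suppose $\|\Phi(w)-\Phi(w')\|\le\rho$. The net points nearest to $\sqrt{\mu(w)}$ and $\sqrt{\mu(w')}$ have images within $3\rho$ of each other, so they are within $6\rho$ of each other. Hence
$$\|\sqrt{\mu(w)}-\sqrt{\mu(w')}\|\le8\rho=\sqrt\alpha/2.$$
Since $\sqrt{\mu(G)}$ is the norm of the restriction of $\sqrt\mu$ to $G$, a test from Lemma 9 with score at least $\alpha$ at $\mu(w')$ has score at least $\alpha/4$ at $\mu(w)$. By (1), its score at $w$ is at least $\alpha/8$. So on the $\Phi$-preimage of any set of diameter at most $\rho$, a single test has score at least $\alpha/8$ throughout.

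*Step 4: Assemble the sieve.* For $i=0,\dots,M$, consider the open cubes of the grid with vertices
$$\frac\rho{\sqrt M}\Bigl(\mathbb Z^M+\frac i{M+1}\mathbf 1\Bigr).$$
Each coordinate of a point places it on a wall of at most one grid. Hence the open cubes of the $M+1$ grids cover $\mathbb R^M$. Their preimages form an open cover of $\Delta_k$ by $M+1$ families of pairwise disjoint sets.

Take a finite subcover, and shrink its members to compact sets whose interiors relative to $\Delta_k$ still cover. Assign to each compact set the test given by Step 3. The compact sets in family $i$ are disjoint, so some smooth map $A^{(i)}:\mathbb R^k\to\mathbb R^{(d+1)\times n}$ equals the assigned matrix on each of them. Let $A$ stack $A^{(0)},\dots,A^{(M)}$.

Near any $w\in\Delta_k$, one block of $A$ is constantly equal to the matrix $B$ of a test with score at least $\alpha/8$ at $w$. Settling $t$ by $(B,g)$ is an open condition on $g$, because $B\mathcal P_t$ is compact. Thus $A$ is a sieve with rate $\alpha/8$ and $(d+1)(M+1)$ rows. ■

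**Proof of Theorem 4** Apply Theorem 7 to the sieve of Lemma 10. Its rate is $1/(32(d+2))$, so $D=O(d^6\log^4k)\cdot O(d\log k)$. ■

### 4.3. Monotone Identification Functions

Monotone identification functions arise from convex rules, and also from saddle points of convex–concave objectives. If each prediction corresponds to one value of the property, the classical centerpoint cut can replace Lemmas 8–10 (see Appendix C for a proof).

**Theorem 11 (Logarithmic dimension under monotonicity)** *Let $\Gamma:\Delta_n\to\mathbb R^d$ be continuously identifiable through a strictly monotone $V$. Suppose there are distinct points $u_1,\dots,u_k$ with $\mathcal P_t\subseteq\Gamma^{-1}(u_t)$. Then the conclusions of Theorem 4 hold with $D=O(d^2\log k)$.*

## 5. Lower Bound on the Dimension of Convex Calibrated Surrogates

Theorem 1 preserves the dimension of the property. Without a scoring rule, no bound in terms of $d$ alone is possible (see Appendix D for a proof).

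**Theorem 12 (A logarithmic factor is necessary)** *Let $d\ge2$, $L\ge1$, $k=(d+1)^L$ and $n=L(d+1)^2$. There are a loss $\ell:[n]\times[k]\to\{0,1\}$, a $d$-dimensional property $\Gamma$ and a set $\mathcal P$ that satisfy the hypotheses of Theorems 4(b) and 11, such that every convex surrogate that is $\ell$-calibrated over $\mathcal P$ has dimension*
$$D\ge\frac{dL}4=\frac{d\ln k}{4\ln(d+1)}.$$

For each fixed $d\ge2$, the worst-case dimension in the setting of Theorem 11 is therefore $\Theta(\log k)$. In the setting of Theorem 4(b), it lies between $\Omega(\log k)$ and $O(\log^5k)$. For $d=2$, the lower bound equals $n/18$, which is linear in the number of labels.

The lower bounds of Agarwal and Agarwal (2015, Theorem 9), Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) count the linear equations needed to define an affine set inside one level set. In Theorem 12, $d$ equations always suffice to fix an optimal prediction within $\mathcal P$. Our proof instead uses the fact that all level sets must be compatible with a single concave Bayes risk, as Jia (2026) does for exact elicitation of moments.

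## References

A. Agarwal and S. Agarwal. On consistent surrogate risk minimization and property elicitation. In *COLT*, 2015.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Foundations of Computational Mathematics*, 22, 2022.

M. Dudík, S. J. Phillips, and R. E. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 8, 2007.

S. Emmer, M. Kratz, and D. Tasche. What is the best risk measure in practice? A comparison of standard measures. *Journal of Risk*, 18(2), 2015.

J. Finocchiaro and R. Frongillo. Convex elicitation of continuous properties. In *NeurIPS*, 2018.

J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

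J. Finocchiaro, R. Frongillo, and B. Waggoner. An embedding framework for the design and analysis of consistent polyhedral surrogates. *JMLR*, 25, 2024.

R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. *Biometrika*, 108(4), 2021.

M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

J. Jia. An unbounded gap between identification and identifiable elicitation: Central moments. arXiv:2610.24009, 2026.

D. Khurana, A. Thilagar, D. Kimpara, and R. Frongillo. Consistency conditions for differentiable surrogate losses. arXiv:2505.13760, 2025.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

E. Nueve, B. Waggoner, D. Kimpara, and J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.

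G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 17, 2016.

H. G. Ramaswamy, S. Agarwal, and A. Tewari. Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. In *NIPS*, 2013.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

I. Steinwart, C. Pasin, R. C. Williamson, and S. Zhang. Elicitation and identification of properties. In *COLT*, 2014.

## Appendix A. Proof of Lemma 5

**Proof** In case (b), each $u$ belongs to at most one $\Gamma(\mathcal P_t)$, so the claim holds.

In case (a), let $T$ be the set of $t$ for which $\mathcal Q_t$ meets $\operatorname{relint}\Delta_n$. Put $\mathcal P_t=\mathcal Q_t$ for $t\in T$, and $\mathcal P_t=\emptyset$ otherwise. These closed sets cover the relative interior, and hence cover $\Delta_n$. By calibration, $\operatorname{pred}(u)$ is optimal throughout $\Gamma^{-1}(u)$.

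**Step 1: Interior ties.** Let $p\in\operatorname{relint}\Delta_n$, $u=\Gamma(p)$ and $s\in\operatorname{Opt}(p)$. For $v\in\ker V(u)$ and small $\tau>0$, the normalizations of $p\pm\tau v$ lie in $\Gamma^{-1}(u)$. Thus
$$(\ell_s-\ell_{\operatorname{pred}(u)})^\top(p\pm\tau v)\ge0,$$
with equality at $\tau=0$. So this loss difference is orthogonal to $\ker V(u)$. It follows that $\ell_s-\ell_t\in\operatorname{row}V(\Gamma(p))$ for all $s,t\in\operatorname{Opt}(p)$.

**Step 2: Boundary ties.** Let $p\in\Delta_n$ and $s,t\in T\cap\operatorname{Opt}(p)$. By continuity and constant rank, $p$ has a convex neighborhood $U$ in $\Delta_n$ such that each of the finitely many differences $\ell_i-\ell_j$ outside $\operatorname{row}V(\Gamma(p))$ stays outside $\operatorname{row}V(\Gamma(q))$ for all $q\in U$.

By convexity, both $\mathcal Q_s$ and $\mathcal Q_t$ meet $U\cap\operatorname{relint}\Delta_n$. Join a point of each by a segment. The closed sets $\mathcal Q_i$ cover this connected segment, so there is a chain of predictions from $s$ to $t$ in which consecutive members are both optimal at some point of the segment. By Step 1 and the choice of $U$, each consecutive difference lies in $\operatorname{row}V(\Gamma(p))$. Hence so does $\ell_s-\ell_t$.

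**Step 3: Level sets.** Fix $u\in\Gamma(\Delta_n)$, and choose $s\in T$ optimal at a relative interior point of the convex set $\Gamma^{-1}(u)$. The linear function $(\ell_s-\ell_{\operatorname{pred}(u)})^\top p$ is nonnegative on this set and vanishes at that point, so it vanishes throughout. Thus $s$ is optimal on all of $\Gamma^{-1}(u)$. Whenever $u\in\Gamma(\mathcal P_t)$, Step 2 gives $\ell_t\in\ell_s+\operatorname{row}V(u)$. These vectors span at most $d+1$ dimensions. ■

## Appendix B. Proof of Theorem 7

**Proof** Let $R=\lfloor4\eta^{-1}\ln k\rfloor+1$, and let $a$ bound the absolute values of the entries of $A$ on $\Delta_k$.

**Step 1: Cutoff functions.** Fix a smooth, compactly supported $\sigma_0:\mathbb R\to\mathbb R$ that equals the identity on $[-1,1]$. For $b$ large enough, $\sigma(s)=b\sigma_0(s/b)$ satisfies
$$a\sup|\sigma''|\le\tfrac12,\qquad a\sup|\sigma'|+1\le b.\tag{2}$$
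We apply $\sigma$ to vectors coordinatewise.

Each point of $\Delta_k\times[-b,b]^m$ has a compact neighborhood that lies in every $\Omega_t$ containing the point, and on which those indices $t$ keep total weight at least $\eta/2$. Cover the set by finitely many such neighborhoods. Choose smooth, compactly supported $\chi_t:\mathbb R^k\times\mathbb R^m\to[0,1]$ that equal one on the chosen neighborhoods contained in $\Omega_t$, and whose supports meet $\Delta_k\times\mathbb R^m$ only within $\Omega_t$. Then
$$\sum_tw_t\chi_t(w,g)\ge\eta/2\qquad\text{on }\Delta_k\times[-b,b]^m.\tag{3}$$
By compactness, there is $\delta\in(0,1)$ such that, for $w\in\Delta_k$,
$$\chi_t(w,g)>0,\ \ \|g'-g\|_\infty\le\delta\quad\implies\quad(A(w),g')\text{ settles }t.\tag{4}$$

**Step 2: The surrogate.** Write $x=(x_1,\dots,x_{R+1})$, with $x_j\in\mathbb R^m$ for $j\le R$ and $x_{R+1}\in\mathbb R^{mR}$. Starting from $\omega^1=\mathbf 1\in\mathbb R^k$, define for $j\le R$
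$$w^j=\frac{\omega^j}{\|\omega^j\|_1},\qquad A_j=A(w^j),\qquad\omega_t^{j+1}=\omega_t^j\Bigl(1-\tfrac12\chi_t(w^j,x_j)\Bigr).$$
Let $A_{R+1}$ stack $A_1,\dots,A_R$. Each $A_j$ is a smooth function of $x_1,\dots,x_{j-1}$. It is bounded together with its first two derivatives, because the $\chi_t$ have compact support and all $\omega_t^j$ lie in $[2^{-R},1]$. For small $\varepsilon>0$, define
$$\psi(y,x)=c+\sum_{j=1}^{R+1}\varepsilon^j\Bigl(\tfrac12\|x_j\|^2-\langle\sigma(x_j),A_je_y\rangle\Bigr).$$
The inner products are bounded, so a suitable constant $c$ makes $\psi$ nonnegative.

**Step 3: Strong convexity.** Compute the Hessian in the variables $\varepsilon^{j/2}x_j$. The quadratic terms contribute the identity. The $j$-th inner product contributes only to blocks $(i,i')$ with $i,i'\le j$, where it gives a bounded matrix multiplied by $\varepsilon^{j-(i+i')/2}$. This is $O(\sqrt\varepsilon)$ unless $i=i'=j$. In that case the block is diagonal, with entries at most $1/2$ in absolute value by (2). So the Hessian is at least $(1/2-O(\sqrt\varepsilon))I$, uniformly in $x$ and $y$.

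For small $\varepsilon$, therefore, $\psi$ is strongly convex. It is strictly proper for the continuous property $\Gamma'(p)=\operatorname{argmin}\psi_p$.

**Step 4: The minimizer.** Let $x=\Gamma'(p)$. Setting the gradient in $x_j$ to zero gives
$$x_j=\operatorname{diag}(\sigma'(x_j))A_jp+r_j,$$
where $r_{R+1}=0$ and $r_j=O(\varepsilon)$ uniformly in $p$. Take $\varepsilon$ small enough that $\|r_j\|_\infty\le\delta$. Then (2) gives $\|x_j\|_\infty\le b$, where $\sigma'=1$. Hence
$$\|x_j-A_jp\|_\infty\le\delta\quad(j\le R),\qquad x_{R+1}=A_{R+1}p.\tag{5}$$

By (3), $\|\omega^{R+1}\|_1\le k(1-\eta/4)^R<1$. So every $t$ has $\chi_t(w^j,x_j)>0$ for some $j\le R$. By (4) and (5), $(A_j,A_jp)$ settles $t$. If $p\in\mathcal P_t$, then $A_jp\in A_j\mathcal P_t$, and therefore
$$\ell_t\in\operatorname{row}(A_{R+1}).\tag{6}$$

**Step 5: Calibration.** Suppose $p\in\mathcal P_t$, $q\in\mathcal P_s$ and $\Gamma'(p)=\Gamma'(q)$. By (5) and (6), both $\ell_s$ and $\ell_t$ are orthogonal to $p-q$. Thus
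$$\ell_s^\top p=\ell_s^\top q\le\ell_t^\top q=\ell_t^\top p,$$
so $s\in\operatorname{Opt}(p)$.

Let $\operatorname{pred}'(x)$ be the smallest $s$ minimizing the distance from $x$ to the compact set $\Gamma'(\mathcal P_s)$, among nonempty $\mathcal P_s$. For $p\in\mathcal P$ and $x$ near $\Gamma'(p)$, this index satisfies $\Gamma'(p)\in\Gamma'(\mathcal P_s)$, and so is optimal for $p$. Hence $(\Gamma',\operatorname{pred}')$ is calibrated. By strong convexity, $\psi_p$ stays bounded away from its minimum outside any neighborhood of $\Gamma'(p)$. So $(\psi,\operatorname{pred}')$ is calibrated as well. ■

## Appendix C. Proof of Theorem 11

**Proof** Let $\eta=1/(4d+4)$, and regard $w\in\Delta_k$ as a measure on the points $u_t$. Call $u$ *central* for $w$ if every closed halfspace containing $u$ has mass at least $2\eta$. The central points form a convex set, and a centerpoint of $w$ is central for all nearby weights. A partition of unity therefore gives a continuous choice $u(w)$ of central points. Put $W(w)=V(u(w))$.

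For a matrix $W$, call the sets $\{t:g\in W\mathcal P_t\}$ its *fibers*. Suppose $g\in W(w)\mathcal P_t$. If $u_t=u(w)$, then $g=0$. Otherwise, strict monotonicity gives $\langle g,u(w)-u_t\rangle>0$. So the fiber at $0$ has at most one element, and every other fiber has weight at most $1-2\eta$.

Consider the pairs $(w,W)$ for which every fiber with at least two elements has weight below $1-\eta$. They form an open set, because an empty intersection of the compact sets $W\mathcal P_t$ stays empty when $W$ is perturbed slightly. As $\Delta_k$ is compact, we may replace $W(\cdot)$ by a polynomial approximation with the same property.

Append the row $\sum_t\zeta(w_t)\ell_t^\top$, where $\zeta$ is smooth, vanishes below $1/3$, and equals one above $2/3$. At any $(w,g)$, each $t$ outside the corresponding fiber has $(w,g)\in\Omega_t$, by compactness of $\mathcal P_t$. If these indices have weight below $\eta$, the fiber is a singleton $\{t\}$ with $w_t>2/3$. The appended row then equals $\ell_t^\top$ near $w$, so $(w,g)\in\Omega_t$ too.

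We have obtained a sieve with $d+1$ rows and rate $\eta$, and Theorem 7 applies. ■

## Appendix D. Proof of Theorem 12

We will need the following lemma, which lowers the rank of a Hessian by giving up one coordinate.

**Lemma 13 (Eliminating a coordinate)** *Let $F$ be smooth and convex on $(-r,r)^I$, where $1\le|I|\le\nu$, with Hessian of rank at most $m$ everywhere. Let $r'=r/(16\nu)$. Either $F$ is affine on $(-r',r')^I$, or $m\ge1$ and there are $i\in I$ and $c\in\mathbb R$ such that the minimum*
$$\widetilde F(z)=\min_{|s|<r}\bigl(F(z,s)-cs\bigr),\qquad z\in(-r',r')^{I\setminus\{i\}},$$
*is attained and defines a smooth convex function with Hessian of rank at most $m-1$. Here $s$ is coordinate $i$.*

**Proof** Subtracting an affine function, assume $F\ge0$ and $F(0)=0$. Let
$$J=\max_{i\in I}\bigl(F(re_i/4)+F(-re_i/4)\bigr),$$
attained at $i$. Then $F\le J$ on the $\ell_1$-ball of radius $r/4$. By convexity, $F\le J/4$ on the $\ell_1$-ball of radius $r/16$, which contains $(-r',r')^I$. If $J=0$, the first alternative holds.

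Suppose $J>0$, and write $F_c(z,s)=F(z,s)-cs$. One value of $c$ makes both $F_c(0,\pm r/4)$ equal to $J/2$. Hence both exceed $J/4$ for an open interval of values of $c$. By Sard's theorem, choose $c$ in this interval to be a regular value of $\partial_iF$. For $z$ in the smaller cube, convexity gives
$$F_c(z,\pm r/2)\ge2F_c(0,\pm r/4)-F_c(-z,0)>J/4\ge F_c(z,0).$$
So the minimum over $s$ is attained in $(-r/2,r/2)$.

At a minimizer, $\partial_iF=c$, so row $i$ of the Hessian is nonzero. The Hessian is positive semidefinite, which forces $\partial_i^2F>0$. The minimizer is therefore unique, and it is smooth in $z$ by the implicit function theorem. The Hessian of $\widetilde F$ is the Schur complement of the entry $\partial_i^2F$. It is positive semidefinite, and its rank is one less than that of the Hessian of $F$. ■

**Proof (of Theorem 12)** The problem consists of $L$ tournaments, each on the players $\{0,\dots,d\}$. The property records all their winners as the digits of one point of $\mathbb R^d$.

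**Step 1: The loss.** Let $I_0$ be the set of triples $(l,a,b)$ with $l\in[L]$ and $0\le a<b\le d$. Put $\nu=|I_0|$ and $r_0=4(16\nu)^{dL}$. A vector $z\in\mathbb R^{I_0}$ lists the upper entries of skew-symmetric matrices $Z_1,\dots,Z_L$. Predictions are vectors $t\in\{0,\dots,d\}^L$, and we set
$$E_t=\{z:(Z_l)_{t_l,b}=1\text{ for all }l\text{ and all }b\ne t_l\}.$$

There are two labels $(i,\pm)$ for each $i\in I_0$, on which the loss is zero. There is also one label $(l,a)$ for each tournament and player, with $\ell((l,a),t)=\mathbf 1(t_l\ne a)$. This gives $n=L(d+1)^2$.

For $\|z\|_\infty<r_0$, and for $h=(h_{l,a})$ with $\|h\|_\infty<1$ and $\sum_ah_{l,a}=0$ for all $l$, define $p(z,h)\in\operatorname{relint}\Delta_n$ by
$$p_{(i,\pm)}=\frac{1\pm z_i/r_0}n,\qquad p_{(l,a)}=\frac{1+h_{l,a}}n.$$
Then
$$\operatorname{Opt}(p(z,h))=\prod_l\operatorname*{argmax}_ah_{l,a}.\tag{7}$$
The linear map $z_i(p)=\frac{nr_0}2(p_{(i,+)}-p_{(i,-)})$ recovers $z$. Let $Z_l^y$ be the matrices associated with $z(e_y)$.

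**Step 2: The property.** Identify $\mathbb R^d$ with $\mathbf 1^\perp\subset\mathbb R^{d+1}$, and let $\Pi$ be the orthogonal projection onto it. For small $\varepsilon>0$, put
$$u_t=\sum_l\varepsilon^l\Pi e_{t_l},\qquad V_y(u_t)=\sum_l\varepsilon^l\Pi(e_{t_l}-Z_l^ye_{t_l}).$$
The points $u_t$ are distinct. Let $M_y(u_t)=V_y(u_t)-u_t/2$. If $t$ and $t'$ first differ in position $l$, skew-symmetry gives
$$\langle M_y(u_t)-M_y(u_{t'}),u_t-u_{t'}\rangle=\varepsilon^{2l}(1+O(\varepsilon)).$$
Fix $\varepsilon$ so that all these quantities are positive.

We extend $V_y$ by the method of Minty (1962). For small $\kappa>0$, the maps $N_y(u)=u-2\kappa M_y(u)$ are 1-Lipschitz on the finite set $\{u_t\}$. Extend them to $\mathbb R^d$ by Kirszbraun's theorem, and let $V(u)$ have columns
$$V_y(u)=\frac{(1+\kappa)u-N_y(u)}{2\kappa}.$$
This agrees with the prescribed values and is continuous and strictly monotone. The equation $V(u)p=0$ says that $u$ is a fixed point of the contraction $\sum_yp_yN_y/(1+\kappa)$. It therefore has a unique solution $\Gamma(p)$, which is continuous in $p$.

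If $z\in E_t$, then $e_{t_l}-Z_le_{t_l}=\mathbf 1$ for all $l$. Hence
$$z\in E_t\implies\Gamma(p(z,h))=u_t.\tag{8}$$
Let $\mathcal P_t=\Gamma^{-1}(u_t)\cap\mathcal Q_t$, which is a polytope, and let $\mathcal P=\bigcup_t\mathcal P_t$. Decoding to the nearest $u_t$ makes $\Gamma$ calibrated over $\mathcal P$. Thus the hypotheses of Theorems 4(b) and 11 hold.

**Step 3: Reduction to a smooth surrogate.** Suppose a convex $\psi$ of dimension $D<dL/4$ is calibrated over $\mathcal P$. Let $H(p)=\inf_x\psi_p(x)$ be its Bayes risk, which is concave. Let $\mathcal C$ be the compact set of pairs
$$(p(z,h),\,p(z',-h))\in\mathcal P\times\mathcal P$$
with $\|z\|_\infty,\|z'\|_\infty\le r_0/2$ and $\|h\|_\infty=1/2$. By (7), the members of such a pair have no common optimal prediction. Consequently,
$$2H\Bigl(\frac{p+q}2\Bigr)>H(p)+H(q)\qquad\forall(p,q)\in\mathcal C.\tag{9}$$
Indeed, if equality held, a minimizing sequence for the midpoint would be minimizing for both $p$ and $q$. By calibration, it would eventually decode to predictions optimal for both.

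Convolve each $\psi(y,\cdot)$ with a symmetric smooth probability density supported in the ball of radius $\tau$, and add $\tau\|x\|^2$. The result is smooth and strongly convex, is at least $\psi$, and tends to $\psi$ pointwise as $\tau\to0$. Its Bayes risk thus tends to $H$ pointwise. Pointwise convergence of finite concave functions is uniform on compact subsets of the relative interior (Rockafellar, 1970, Theorem 10.8). Since $H$ is continuous there and $\mathcal C$ is compact, (9) persists for small $\tau$.

From now on we use only (9), so we may assume $\psi$ is smooth and strongly convex. Its minimizer then depends smoothly on $p$. The function $F(z)=-H(p(z,0))$ is smooth and convex. By the envelope theorem, its gradient is a smooth function of the minimizer, which lies in $\mathbb R^D$. Its Hessian therefore has rank at most $D$.

**Step 4: Many predictions share a minimizer.** Start with $F$ on the open cube of radius $r_0/2$, with all coordinates free and with $T_l=\{0,\dots,d\}$ for every $l$. Apply Lemma 13 repeatedly. When it eliminates a coordinate $(l,a,b)$, pass to $\widetilde F$ and remove $a$ and $b$ from $T_l$.

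If fewer than three players now remain in $T_l$, keep just one of them, say $a^*$, and freeze all free coordinates of tournament $l$. Freeze them so that $(Z_l)_{a^*,b'}=1$ for all $b'\ne a^*$, and set the others to zero. This is possible for two reasons. A tournament with free coordinates has at least three remaining players, so a removal leaves at least one. Also, no eliminated coordinate involves a remaining player of its tournament. Freezing preserves smoothness, convexity and the rank bound.

There are at most $D$ eliminations, after which the current function is affine on the next smaller cube. Since $D+1\le dL$, all cubes encountered have radius at least $2$. Each elimination lowers $\sum_l(|T_l|-1)$ by at most three, so throughout the process
$$\sum_l(|T_l|-1)\ge dL-3D>D.\tag{10}$$
In particular, free coordinates always remain.

For each $t$ in the final set $\prod_lT_l$, give the free coordinates the values required by $E_t$, and zero where there is no requirement. Undo the process, reinserting the frozen values and the minimizing values of the eliminated coordinates. This produces $z^t\in E_t$ with $\|z^t\|_\infty<r_0/2$, because $E_t$ does not constrain any eliminated coordinate.

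The original $F$ is affine on $\operatorname{conv}\{z^t\}$. To see this, consider undoing one elimination, with $\widetilde F$ affine on the convex hull of the current points. The convex function $F(z,s)-cs$ is at least $\widetilde F(z)$, with equality at the lifted points. By convexity, equality holds on their whole convex hull. Undoing a freezing changes no function values.

It follows that the minimizer $x^*$ for the average of the distributions $p(z^t,0)$ is the minimizer for each of them.

**Step 5: A contradiction.** Consider the vectors $h$ with $\sum_ah_{l,a}=0$ for all $l$ and $h_{l,a}=0$ for $a\notin T_l$. By (10), they form a space of dimension greater than $D$. So one of them satisfies $\|h\|_\infty=1/2$ and
$$\sum_{l,a}h_{l,a}\nabla\psi((l,a),x^*)=0.$$
Choose $t_l$ and $t'_l$ in $T_l$ to maximize and to minimize $h_{l,\cdot}$, respectively. These are also a maximizer and a minimizer over all players, since the entries on $T_l$ sum to zero and the others vanish.

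By (7) and (8), $p(z^t,h)\in\mathcal P_t$ and $p(z^{t'},-h)\in\mathcal P_{t'}$, so this pair lies in $\mathcal C$. Both expected losses have zero gradient at $x^*$. Thus $x^*$ minimizes both of them and their average, which contradicts (9). ■
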